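# The Rate-Distortion Function of Sampled Cyclostationary Processes Without Gaussianity or Memory Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For asynchronously sampled memoryless cyclostationary Gaussian sources at low distortion, Abakasanga, Shlezinger and Dabora expressed the rate-distortion function (RDF) as a limit superior of synchronous RDFs. We consider every strict-sense cyclostationary source that has finite $r$th moments and is piecewise continuous in $r$th mean, with the $r$th power of a metric as the distortion measure, at every positive distortion. Gaussianity, mixing and ergodicity are not assumed. We prove that the RDF converges whenever the sampling interval approaches a given value through other values. The limit is independent of the sampling offsets and is continuous in the interval. It equals the RDF at the given interval unless that interval resonates with an eigenfrequency of the source, which excludes only a countable set. For finite-memory sources, and for real Gaussian sources under squared error, equality holds at every asynchronous interval. A non-Gaussian example with uncorrelated samples shows that it can fail at an asynchronous resonance. For sources continuous in $r$th mean, we bound the jump at a resonance with the best possible constant. These results follow from a coding theorem for drifting sampling clocks, which includes a universal code and a strong converse.

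## I. Introduction

Communications signals are built by repeating an operation once per symbol, so their statistics are periodic in time [1]. A recorder or a compress-and-forward relay samples such a continuous-time (CT) signal with its own clock and then compresses the samples. Sampling is called *synchronous* when the ratio of the sampling interval to the period is rational, and *asynchronous* otherwise. In the second case the distribution of the samples is in general not periodic, and the coding theorem for stationary sources does not apply directly.

The synchronous Gaussian RDF was derived by Kipnis, Goldsmith and Eldar [2]. Abakasanga, Shlezinger and Dabora [3, Thm. 4] expressed the asynchronous RDF as the limit superior of the synchronous RDFs along one particular sequence of rational approximations. Their theorem concerns independent Gaussian samples and a mean squared error (MSE) below the smallest variance.

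Tan, Dabora and Poor studied Gaussian sources with finite memory. In [4] they obtained an offset-averaged limit superior of finite-block RDFs, and conjectured that the offset is immaterial. In [5] they obtained a limit superior of synchronous RDFs, assuming low distortion, a diagonally dominant autocorrelation, and a permitted delay between blocks. All of these results are for Gaussian sources. Digitally modulated signals are usually not Gaussian, and their RDF is not determined by a covariance matrix.

In this work we remove the Gaussian, memory and low-distortion assumptions together. For cyclostationary sources with finite $r$th moments that are piecewise continuous in $r$th mean, we prove the following.

1. As a function of the sampling interval, the RDF is a continuous function altered on a countable set of resonant intervals. Every discontinuity is removable.
2. At every nonresonant interval, the limit superior in [3] is a limit, along any approximating intervals and any offsets.
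3. At every asynchronous interval, the RDF is independent of the offset and is at least this limit. The inequality can be strict at a resonance.
4. For ergodic sources and nonresonant intervals, one sequence of codebooks is asymptotically optimal for all sources and intervals, and a strong converse holds.

The main difficulty is the converse. Two clocks with nearly equal intervals eventually sample at unrelated phases, and a source with long memory could conceivably have structure that only one of them exposes. We resolve this by quantizing the CT waveform over an entire period. This produces one stationary finite-alphabet sequence that controls all clocks at once. The information between a block of this sequence and its past is sublinear in the block length, without any mixing assumption.

Several ingredients are classical. Lower bounds on the RDF through an entropy defect are due to Wyner and Ziv [6]. The coupling inequality in Section II-C follows Gray, Neuhoff and Shields [7], and the universal code follows Ziv's approach [8]. Fixed-rate coding of nonergodic stationary sources was treated by Gray and Davisson [9]. Our limit is similar in spirit to Fontana's limit for slowly varying composite sources [10].

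Section II gives the background, and Section III presents the model and the coding theorem for clocks. Section IV states the main result, Section V gives examples, and Section VI concludes. The remaining proofs are in the appendices.

## II. Preliminaries and Background

### A. Notations

Logarithms are to base 2, and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. The norm of $L^r$ is $\|\cdot\|_r$. We write $H(X)$ for the entropy of a random variable and $\mathsf H(Q)$ for that of a distribution.

The source and reproduction alphabet is a separable metric space $(\mathcal A,\rho)$. We fix a dense sequence $a_1,a_2,\dots$ and put $\mathcal A_M=\{a_1,\dots,a_M\}$. For a fixed $r\in[1,\infty)$ and a finite codebook $C\subset\mathcal A^n$, let

$$d_n(x,y)=\frac1n\sum_{i=1}^n\rho(x_i,y_i)^r,\qquad d_n(x,C)=\min_{y\in C}d_n(x,y).$$

This includes the MSE and the Hamming distortion. Since $d_n^{1/r}$ is a metric,

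$$\big|d_n(x,C)^{1/r}-d_n(x',C)^{1/r}\big|\le d_n(x,x')^{1/r}.\tag{1}$$

### B. Cyclostationary Random Processes

We normalize the period to one.

**Definition 1.** A process $\{S(t)\}_{t\in\mathbb R}$ is *cyclostationary* if $\{S(t+1)\}$ has the same law as $\{S(t)\}$. We realize it on its path space with the unit shift $\tau$, so that $S(t+1)=S(t)\circ\tau$. It is *ergodic* if $\tau$ is ergodic. It has *memory at most* $t_0$ if $\{S(t)\}_{t\le s}$ and $\{S(t)\}_{t\ge s+t_0}$ are independent for every $s$.

Wide-sense cyclostationary Gaussian processes and strictly stationary processes are special cases.

**Definition 2.** Let $Uf=f\circ\tau$ on complex $L^2$. The set of *eigenfrequencies* is

$$\Lambda=\{\xi\in\mathbb R:\ \mathrm e(\xi)\text{ is an eigenvalue of }U\}.$$

An interval $T>0$ is *resonant* if $l/T\in\Lambda$ for some integer $l\ne0$.

We always have $\mathbb Z\subset\Lambda=\Lambda+\mathbb Z$, so every rational $T$ is resonant. If $\tau$ is weakly mixing, and in particular if the memory is finite, then $\tau$ is ergodic and $\Lambda=\mathbb Z$. In that case resonant means rational.

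### C. The Rate-Distortion Function

A *pattern* is a vector of times $\mathbf t=(t_1\le\dots\le t_n)$, and $S(\mathbf t)=(S(t_1),\dots,S(t_n))$.

**Definition 3.** For $R>0$ and $D>0$, let

$$D(\mathbf t,R)=\inf_{|C|\le2^{nR}}\mathbb E\,d_n(S(\mathbf t),C),\qquad D_{T,\phi}(R)=\limsup_{n\to\infty}D\big((\phi+iT)_{i=1}^n,R\big).$$

The RDF at interval $T$ and offset $\phi$ is $R_{T,\phi}(D)=\inf\{R>0:D_{T,\phi}(R)\le D\}$.

This is the operational fixed-rate RDF used in [3].

For a law $Q$ on $\mathcal A^L$ with finite $r$th moment and $R\ge0$, let $\mathbb D_L(Q,R)$ be the infimum of $\mathbb E\,d_L(X,Y)$ over $X\sim Q$ and finitely valued $Y$ with $I(X;Y)\le LR$. Write $\mathbb D_{L,M}$ when $Y$ is restricted to $\mathcal A_M^L$, so that $\mathbb D_{L,M}\downarrow\mathbb D_L$ as $M\to\infty$. We use four standard facts.

- **F1.** These functions are convex and nonincreasing in $R$, hence continuous for $R>0$.
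- **F2** [7]. For any coupling $(X,X')$ of $Q$ and $Q'$,
 $$\big|\mathbb D_L(Q,R)^{1/r}-\mathbb D_L(Q',R)^{1/r}\big|\le\big(\mathbb E\,d_L(X,X')\big)^{1/r},$$
 and likewise for $\mathbb D_{L,M}$. Indeed, a reproduction of $X$ also serves for $X'$, by the data processing and Minkowski inequalities. In particular, these functions are continuous in $Q$ on a finite alphabet.
- **F3.** If $\mu_L$ are the marginals of a stationary process, product test channels show that $L\,\mathbb D_L(\mu_L,R)$ is subadditive. Hence $\lim_L\mathbb D_L(\mu_L,R)=\inf_L\mathbb D_L(\mu_L,R)$.
- **F4** (type covering [11, Lemma 9.1]). Fix $L$, $M$ and $\delta>0$. For all large $m$, every $R\geq 0$ and every type $Q$ of $m$ blocks from $\mathcal A_M^L$, there are at most $2^{mL(R+\delta)}$ words that cover the type class of $Q$ within distortion $\mathbb D_{L,M}(Q,R)$.

## III. Problem Formulation and Auxiliary Results

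### A. Source Model

We make only the following two assumptions.

- **A1.** $S$ is cyclostationary, and $\mathbb E\,\rho(S(t),a_1)^r<\infty$ for every $t$.
- **A2.** There is a finite set $\mathcal J\subset[0,1)$ such that, on each bounded open interval avoiding $\mathcal J+\mathbb Z$, we have $\|\rho(S(s),S(t))\|_r\to0$ uniformly as $|s-t|\to0$.

The set $\mathcal J$ allows jumps at symbol boundaries, as in rectangular pulse amplitude modulation. Under A1–A2 the $r$th moments are bounded in $t$. Moreover, countably many samples generate the $\sigma$-field up to null sets, so $L^2$ is separable. Hence $\Lambda$ and the set of resonant intervals are countable.

Let $\Theta$ be uniform on $[0,1)$. Given $\Theta=t$, let $V$ have the law of $(S(t),S(t+T),\dots,S(t+(L-1)T))$. Define the conditional distortion-rate function, in the sense of [12], by

$$\mathbb D^{\rm c}_L(T,R)=\inf\{\mathbb E\,d_L(V,Y):\ Y\text{ finitely valued},\ I(V;Y\mid\Theta)\le LR\}.$$

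Facts F1–F3 hold for $\mathbb D_L^{\rm c}$ by the same arguments, conditioned on $\Theta$. For F3, note that rotations of $\Theta$ modulo 1 are bijective and preserve its law.

### B. Definitions of Relevant Clock Quantities

To compare different sampling intervals, we allow the pattern to change with the blocklength.

**Definition 4.** A *clock with nominal interval* $T>0$ is a sequence of patterns $\mathbf t^{(k)}$, of lengths $n_k\to\infty$, such that

$$\frac1{n}\sum_{i<n}\min\{1,|t_{i+1}-t_i-T|\}\to0,\tag{2}$$

and such that the limit

$$c(\xi)=\lim_{k\to\infty}\frac1n\sum_{i=1}^n\mathrm e(\xi t_i)\tag{3}$$

exists for every $\xi\in T^{-1}\mathbb Z$. Here and below we suppress the index $k$ in $n$ and $\mathbf t$.

By (2), the average in (3) multiplied by $1-\mathrm e(\xi T)$ tends to zero. Thus $c(\xi)$ exists and equals zero whenever $\xi T\notin\mathbb Z$. Consequently, the empirical law of the $t_i$ modulo 1 converges weakly to the law $\nu$ with Fourier coefficients $c(l)$, $l\in\mathbb Z$. This law is invariant under rotation by $T$, because $c(l)=0$ unless $lT\in\mathbb Z$.

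**Definition 5.** A clock is *admissible* if $\nu(\mathcal J)=0$. It is *unlocked* if $c(\xi)=0$ for all $\xi\in\Lambda\setminus\{0\}$.

If the clock is unlocked, or if $T$ is irrational, then $\nu$ is uniform and the clock is admissible. If $T$ is nonresonant, every clock is unlocked. Uniform sampling is a clock with $c(l/T)=\mathrm e(l\phi/T)$.

### C. Limits Along Clocks

**Theorem 1.** For $R>0$ there are codebooks $\mathcal U_{n,R}\subset\mathcal A^n$ of size at most $2^{nR}$, chosen without knowledge of the source or the clock, with the following property. For every source satisfying A1–A2 and every admissible clock, there is an integrable random variable $\Delta(R)$, depending on the clock only through $T$ and $c|_\Lambda$, such that:

1. $d_n(S(\mathbf t),\mathcal U_{n,R})\to\Delta(R)$ in $L^1$.
2. For any codebooks $C_k$ of size at most $2^{nR}$, we have $\mathbb E\big(\Delta(R)-d_n(S(\mathbf t),C_k)\big)^+\to0$.
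3. $D(\mathbf t,R)\to\mathbb E\Delta(R)$. This limit is convex and nonincreasing in $R$, and tends to zero as $R\to\infty$.
4. If the source is ergodic and the clock is unlocked, then almost surely
$$\Delta(R)=\lim_L\mathbb D^{\rm c}_L(T,R)=\inf_L\mathbb D^{\rm c}_L(T,R).\tag{4}$$

*Proof.* See Appendix A. ∎

Unlocked clocks exist for every $T$, as shown in Appendix B, and they all have the same $c|_\Lambda$. We denote their common limit in part 3 by $\bar D_T(R)$, and set

$$\bar R_T(D)=\inf\{R>0:\bar D_T(R)\le D\}.$$

In the setting of part 4, part 2 is a strong converse. For every $\eta>0$, any codes of rate $R$ attain distortion at most $\bar D_T(R)-\eta$ with vanishing probability.

## IV. Rate-Distortion Characterization for Sampled CT Cyclostationary Sources

### A. Main Result

**Theorem 2.** Let the source satisfy A1–A2, and let $T>0$ and $D>0$.

**(a)** The function $\bar R_T(D)$ is jointly continuous in $(T,D)$. For any $T_k\to T$ with $T_k\ne T$, and any offsets $\phi_k$,

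$$\lim_{k\to\infty}R_{T_k,\phi_k}(D)=\bar R_T(D).$$

**(b)** If $T$ is nonresonant, then for every $\phi$, every $T_k\to T$ and all offsets $\phi_k$,

$$R_{T,\phi}(D)=\bar R_T(D)=\lim_{k\to\infty}R_{T_k,\phi_k}(D).\tag{5}$$

**(c)** If $T$ is irrational, resonant or not, then $R_{T,\phi}(D)$ does not depend on $\phi$, and $R_{T,\phi}(D)\ge\bar R_T(D)$.

**(d)** Suppose that $\mathcal J=\emptyset$ and $T$ is resonant. Put

$$f=\frac{\gcd\{l\in\mathbb Z:l/T\in\Lambda\}}{T},\qquad \omega(u)=\sup_{|s-t|\le u}\|\rho(S(s),S(t))\|_r.$$

Then, for every $\phi$ and $R>0$,

$$\big|D_{T,\phi}(R)^{1/r}-\bar D_T(R)^{1/r}\big|\le\omega\big(1/(2f)\big).\tag{6}$$

If $\Lambda=\mathbb Z$ and $T=p/q$ in lowest terms, then $f=q$.

*Proof.* The details are in Appendix B. Each part applies Theorem 1 to a suitable clock. For (a), a block at interval $T_k$ that is much longer than $1/|T_k-T|$ drifts through all phases, so these blocks form an unlocked clock with nominal interval $T$. For (b), uniform sampling is itself unlocked. For (c), we translate blocks by whole periods. For (d), a total drift of $1/f$ across the block is enough to unlock the clock. ∎

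For finite memory, the limit is bracketed by finite-dimensional optimization problems.

**Proposition 1.** Suppose that A1–A2 hold and the memory is at most $(g+1)T$, for an integer $g\ge0$. Then for every $L\ge1$ and $R>0$,

$$\frac{L}{L+g}\,\mathbb D_L^{\rm c}\Big(T,\frac{L+g}{L}R\Big)\le\bar D_T(R)\le\mathbb D_L^{\rm c}(T,R).$$

In particular, if $g=0$, then $\bar D_T(R)=\mathbb D^{\rm c}_1(T,R)$, a single-letter expression that does not depend on $T$.

Gaussian sources may have noninteger eigenfrequencies, but these do not affect the RDF.

**Proposition 2.** For a real Gaussian source satisfying A1–A2, with arbitrary memory and the MSE distortion, (5) holds at every irrational $T$.

Both propositions are proved in Appendix C.

### B. Discussion and Relationship with [3]–[5]

The model in [3] is a zero-mean Gaussian source with continuous variance $\sigma^2(t)$ and correlation length $t_0<T$. At intervals larger than $t_0$, its samples have the same law as those of $\sigma(t)Z(t)$, where $Z$ is stationary Gaussian with correlation $(1-|u|/t_0)^+$. This process satisfies A1–A2 and has finite memory.

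Theorem 2(b) therefore contains the asynchronous statement of [3, Thm. 4], with a limit in place of the limit superior and at every $D>0$. Proposition 1 gives the expected reverse water-filling formula,

$$\bar R_T(D)=\frac12\int_0^1\Big(\log\frac{\sigma^2(t)}{\theta}\Big)^+dt,\qquad D=\int_0^1\min\{\sigma^2(t),\theta\}\,dt,\tag{7}$$

for $D$ up to the average variance. It also shows that the independence of the sampling rate, conjectured in [3, Sec. V-B] for memoryless Gaussian samples, holds for arbitrary marginals when the memory is at most $T$.

Theorem 2(c) proves the operational form of the offset independence conjectured in [4, Remark 1], under A1–A2 alone. Since the offsets in (5) are arbitrary, the offset-optimized synchronous RDFs of [5] also converge. Neither diagonal dominance, low distortion nor a delay between blocks is needed.

At a nonresonant $T$, every sequence of patterns with $n\to\infty$ that satisfies (2) has $D(\mathbf t,R)\to\bar D_T(R)$. Indeed, each subsequence has a further subsequence along which the limits (3) exist. Thus vanishing cycle-to-cycle jitter and a vanishing fraction of pauses have no effect, however large the accumulated timing error.

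## V. Examples

### A. A Synchronous Interval

Consider the example of [3, Sec. V] with duty cycle $75\%$, zero offset, $D=0.18$ and $T=2/5$. The five sampled variances are $0.2,0.2,5,5,5$, so $R_{T,0}(D)\approx1.469$ bits. Formula (7) gives $\bar R_T(D)\approx1.851$ bits. Both values agree with the numerical results in [3].

The approximating intervals used there are $T_k=(2+\lfloor k/2\rfloor/k)^{-1}$, which differ from $T$ for odd $k$. By Theorem 2(a), the limit superior of their RDFs is $\bar R_T(D)$. Hence [3, Thm. 4], which is stated for synchronous sampling as well, does not hold in general in that case.

### B. An Asynchronous Resonance

The nonresonance condition in Theorem 2(b) cannot be replaced by irrationality, even when the samples are uncorrelated.

**Proposition 3.** For every irrational $T>0$ there is an ergodic, zero-mean, mean-square continuous source satisfying A1–A2, whose autocorrelation vanishes at lags of at least $T/2$, such that under the MSE

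$$R_{T,\phi}(D)\ge\bar R_T(D)+\tfrac12\log\tfrac54\qquad\text{for all }\phi\text{ and }0<D<1.$$

*Proof.* Let $v(u)=5+4\cos2\pi u$. Then $v\ge1$, $\int_0^1v=5$, and $\int_0^1\log v=\log4$, because $v(u)=|2+\mathrm e(u)|^2$. Let $Z$ be a zero-mean stationary Gaussian process with correlation $(1-2|u|/T)^+$. Let $\Psi$ be uniform on $[0,1)$ and independent of $Z$. Put

$$S(t)=\sqrt{v(t/T+\Psi)}\,Z(t).$$

The unit shift is a factor of the product of an irrational rotation and a mixing shift, so it is ergodic. The other stated properties of the source are immediate.

Given $\Psi$, the samples at interval $T$ are independent Gaussians with the common variance $v(\phi/T+\Psi)$. Applying the Gaussian converse conditionally and averaging gives $D_{T,\phi}(R)\ge5\cdot2^{-2R}$. Hence $R_{T,\phi}(D)\ge\frac12\log(5/D)$.

Now sample at $T_q=T(1+1/q)$ with zero offset. Given $\Psi$, the samples are independent with variances $v(i/q+\Psi)$. Rounding $\Psi$ to a multiple of $1/q$ changes them by $o(1)$ in root mean square as $q\to\infty$. For each of the $q$ rounded values, Gaussian codes for the $q$ interleaved subsequences attain distortion $D$ at every rate above

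$$\frac1{2q}\sum_{l=1}^q\log\frac{v(l/q)}D,$$

and this quantity tends to $\frac12\log(4/D)$. Taking the union of the $q$ codebooks costs no asymptotic rate. By (1) and the convergence (10) in Appendix B, $\bar D_T(R)\le D$ for every $R>\frac12\log(4/D)$. Thus $\bar R_T(D)\le\frac12\log(4/D)$. ∎

### C. The Constant in (6)

Let $T=p/q$ in lowest terms, and let $Z$ be as above. Take $S(t)=\sigma(t)Z(t)$, where $\sigma$ is continuous and $1/q$-periodic, with $0\le\sigma\le1$ and $\sigma(0)=0$. Under the MSE,

$$D_{T,0}(R)=0,\qquad \omega(1/(2q))\le1+\sqrt{2/p}.$$

By Proposition 1 and F2, $\bar D_T(R)\to2^{-2R}$ as $\sigma\to1$ in $L^2[0,1]$. Taking $p$ large and $R$ small shows that the right side of (6) cannot be multiplied by any constant smaller than one.

## VI. Conclusions

Under a moment condition and piecewise continuity in the mean, the RDF of a sampled cyclostationary source coincides with a continuous function of the sampling interval outside a countable set of resonances. Synchronous approximation therefore gives the correct asynchronous RDF at every nonresonant interval, whatever the distribution and the memory. At an asynchronous resonance it gives a lower bound, which can be strict. The results are first-order asymptotic statements, and no speed of convergence in (5) is claimed.

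## Appendix A: Proof of Theorem 1

Fix an admissible clock. We first prove parts 1 and 3 for finite-alphabet step processes. Subsection A.1 identifies their empirical block laws, A.2 proves the converse, and A.3 constructs the codebooks. Subsection A.4 passes to general sources and proves parts 2 and 4.

Call a process on the same probability space *simple* if it has the following properties:

- It satisfies $S(t+1)=S(t)\circ\tau$ and takes values in a finite set $\mathcal B=\mathcal A_{M_0}$.
- There are cut points $u_0<\dots<u_K=u_0+1$, each $\nu$-null modulo 1, such that $S$ is constant on every cell $[u_{s-1},u_s)+b$, $b\in\mathbb Z$.

In A.1–A.3, $S$ is simple. Let $W_b\in\mathcal B^K$ list its values on $[u_0,u_0+1)+b$. The sequence $W$ is stationary, and we denote its entropy rate by $h$. Put $b(t)=\lfloor t-u_0\rfloor$ and $\beta=\operatorname{diam}(\mathcal B)^r$.

### A.1. Empirical Block Laws

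Fix $L$, and put $V(t)=(S(t),\dots,S(t+(L-1)T))$. This is a step process whose cut points are $u_s-lT$ modulo 1, for $0\le l<L$. There are at most $KL$ of them per period, and they are $\nu$-null because $\nu$ is invariant under rotation by $T$.

Call $i\le n-L+1$ *good* if $t_{i+l}$ and $t_i+lT$ lie in the same cell of $S$ for all $0\le l<L$. For good $i$, we have $(S(t_i),\dots,S(t_{i+L-1}))=V(t_i)$.

Only $o(n)$ indices are not good. To see this, fix $\delta>0$. If $i\le n-L+1$ is not good, then for some $l<L$ either $|t_{i+l}-t_i-lT|>\delta$, or $t_{i+l}$ is within $\delta$ of a cut point of $S$. The first case has vanishing frequency by (2). The upper limit of the frequency of the second is at most $L$ times the $\nu$-measure of the closed $\delta$-neighborhood of the cut points. This tends to zero with $\delta$.

**Lemma A.1.** The empirical law of the sliding $L$-blocks of $S(\mathbf t)$ converges in probability to a random law $\mu_L$, which depends on the clock only through $T$ and $c|_\Lambda$. If the clock is unlocked and $\tau$ is ergodic, then $\mu_L$ is the law of $V(\Theta)$, with $\Theta$ uniform and independent of $S$.

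*Proof.* It suffices to consider $\frac1n\sum_i\mathbf 1\{V(t_i)=v\}$ for $v\in\mathcal B^L$. For each cell $I\subset[u_0,u_0+1)$ of $V$, let $f_I$ be the indicator of the event that $V=v$ on $I$. Then

$$\mathbf 1\{V(t)=v\}=\sum_I\mathbf 1_I(t-b(t))\,U^{b(t)}f_I.$$

By the spectral theorem, write $U=\int_{[0,1)}\mathrm e(\theta)\,d\Pi(\theta)$. The contribution of $I$ to the average is $\int\psi_k(\theta)\,d\Pi(\theta)f_I$, where

$$\psi_k(\theta)=\frac1n\sum_i\mathrm e(\theta t_i)\,g_\theta(t_i),\qquad g_\theta(t)=\mathbf 1_I(t-b(t))\,\mathrm e\big(-\theta(t-b(t))\big).$$

The function $g_\theta$ is bounded, 1-periodic and $\nu$-almost everywhere continuous. Given $\eta>0$, choose a trigonometric polynomial $p(t)=\sum_lp_l\,\mathrm e(lt)$ with $\int|g_\theta-p|\,d\nu<\eta$. Weak convergence gives $\frac1n\sum_i|g_\theta-p|(t_i)<\eta$ for large $k$. Therefore

$$\limsup_k\Big|\psi_k(\theta)-\sum_lp_l\,c(\theta+l)\Big|\le\eta.$$

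It follows that $\psi_k(\theta)$ converges to a limit $\psi(\theta)$, determined by $\nu$ and the restriction of $c$ to $\theta+\mathbb Z$. If that restriction vanishes, then $\psi(\theta)=0$. Thus $\psi$ vanishes outside the countable set $\mathbb Z+T^{-1}\mathbb Z$.

We have $|\psi_k|\le1$, and $\Pi(\{\theta\})=0$ for $\theta\notin\Lambda$. By bounded convergence, the contribution of $I$ converges in $L^2$ to

$$\sum_{\theta\in\Lambda\cap[0,1)}\psi(\theta)\,\Pi(\{\theta\})f_I.$$

This is determined by $c|_\Lambda$, since $\nu$ is determined by $c|_{\mathbb Z}$.

For an unlocked clock only $\theta=0$ remains, and $\psi(0)=|I|$. If $\tau$ is also ergodic, then $\Pi(\{0\})f_I=\mathbb Ef_I$. Summing over $I$ gives $\int_0^1\Pr(V(t)=v)\,dt$. ∎

As limits of sliding frequencies, the $\mu_L$ are almost surely the marginals of a stationary law. Define

$$\Delta(R)=\inf_L\mathbb D_L(\mu_L,R)=\lim_L\mathbb D_L(\mu_L,R).$$

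This function is convex, nonincreasing, bounded by $\beta$, and zero for $R\ge\log|\mathcal B|$.

We next pass from sliding blocks to disjoint blocks. Let $N=\lfloor\sqrt n\rfloor$. Divide the indices into $G=\lfloor n/((N+1)L)\rfloor$ consecutive segments of length $(N+1)L$, and a remainder. A *parse* skips between $0$ and $L-1$ indices at the start of each segment, and then selects $N$ adjacent $L$-blocks. It has $m=GN$ blocks, with $mL/n\to1$. There are $L^G=2^{o(n)}$ parses.

**Lemma A.2.** There is a deterministic sequence of parses for which the empirical law $\hat Q$ of the selected blocks $X_1,\dots,X_m$ converges in probability to $\mu_L$.

*Proof.* Fix a source word, and choose the $G$ skips independently and uniformly. Each $\hat Q(v)$ is an average of $G$ independent variables in $[0,1]$. Its mean is the frequency of $v$ among the windows starting at the first $NL$ indices of the segments. This differs from the sliding frequency by $o(1)$.

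Thus the expected $\ell^1$ distance between $\hat Q$ and the sliding law is at most $|\mathcal B|^LG^{-1/2}+o(1)$, uniformly in the word. Average over the source, fix a best parse, and apply Lemma A.1. ∎

We use these parses from now on.

### A.2. The Converse

The following estimate takes the place of a mixing assumption.

**Lemma A.3.** Let $\ell=\lceil LT\rceil$ and $\varepsilon_L=\log(KL+1)+H(W_0,\dots,W_\ell)-\ell h$. Then $\varepsilon_L/L\to0$, and

$$\limsup_k\Big[\mathbb E\,\mathsf H(\hat Q)-\frac1mH(X_1,\dots,X_m)\Big]\le\varepsilon_L.$$

*Proof.* The first claim follows from the definition of the entropy rate.

Call a block good if its first index is good. Label each good block by the cell of $V$, modulo 1, that contains its first sampling time. Give the other $o(m)$ blocks one extra label. Good blocks with the same label have the same law.

Let $J$ be uniform on $\{1,\dots,m\}$ and independent of the source. By concavity, and then by conditioning on the label of block $J$,

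$$\mathbb E\,\mathsf H(\hat Q)\le H(X_J)\le\log(KL+1)+\frac1m\sum_{j\text{ good}}H(X_j)+o(1).$$

Let block $j$ be good with first sampling time $t$, and put $b=b(t)$. Then $X_j=V(t)$ is a function of $W_b,\dots,W_{b+\ell}$. Since the sampling times are ordered, the earlier blocks are functions of $(W_s)_{s\le b}$. By data processing and stationarity,

$$I(X_j;X_1,\dots,X_{j-1})\le I\big(W_0,\dots,W_\ell;(W_s)_{s\le0}\big)=H(W_0,\dots,W_\ell)-\ell h.$$

The chain rule now gives

$$H(X_1,\dots,X_m)\ge\sum_{j\text{ good}}H(X_j)-m\big[H(W_0,\dots,W_\ell)-\ell h\big].$$

Combining this with the bound on $\mathbb E\,\mathsf H(\hat Q)$ proves the lemma. ∎

**Lemma A.4.** $\liminf_kD(\mathbf t,R)\ge\mathbb E\Delta(R)$.

*Proof.* Take codebooks of size at most $2^{nR}$. Let $Y$ be a nearest codeword to $S(\mathbf t)$, and let $Y_1,\dots,Y_m$ be its selected blocks. For each type $Q$ of positive probability, define

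$$\gamma(Q)=\mathsf H(Q)-\frac1mH(X_1,\dots,X_m\mid\hat Q=Q).$$

A type class has at most $2^{m\mathsf H(Q)}$ elements, so $\gamma\ge0$. There are at most $(m+1)^{|\mathcal B|^L}$ types, so Lemma A.3 gives $\limsup_k\mathbb E\gamma(\hat Q)\le\varepsilon_L$.

Condition on $\hat Q=Q$, and let $J$ be an independent uniform index. Then $X_J\sim Q$. With all entropies computed under this conditioning,

$$mH(X_J\mid Y_J)\ge\sum_jH(X_j\mid Y_j)\ge H(X_1,\dots,X_m\mid Y)\ge H(X_1,\dots,X_m)-nR.$$

Hence $I(X_J;Y_J\mid\hat Q=Q)\le nR/m+\gamma(Q)$.

Fix $\delta>0$. For large $k$ we have $nR/m\le L(R+\delta)$. Whenever $\gamma(Q)\le\delta L$, the conditional mean of $d_L(X_J,Y_J)$ is then at least $\mathbb D_L(Q,R+2\delta)$. Since $\mathbb D_L\le\beta$, Markov's inequality gives

$$\mathbb E\,d_n(S(\mathbf t),Y)\ge\frac{mL}{n}\Big[\mathbb E\,\mathbb D_L(\hat Q,R+2\delta)-\frac{\beta\,\mathbb E\gamma(\hat Q)}{\delta L}\Big].$$

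By Lemma A.2 and F2, the lower limit of the right side is at least

$$\mathbb E\Delta(R+2\delta)-\frac{\beta\varepsilon_L}{\delta L}.$$

Let $L\to\infty$, and then $\delta\to0$. ∎

### A.3. Achievability

Consider a triple $(L,M,\delta)$ with rational $\delta\in(0,R/2)$. For each parse and each type $Q$ of $m$ blocks from $\mathcal A_M^L$, use F4 to cover the type class within distortion $\mathbb D_{L,M}(Q,R-2\delta)$ by at most $2^{mL(R-\delta)}$ words. Fill the unselected positions with $a_1$. The union over parses and types is defined for large $n$ and has at most $2^{n(R-\delta)+o(n)}$ words.

Enumerate the triples by $s=1,2,\dots$. Let $\mathcal U_{n,R}$ be the union, over $s$, of those codebooks that are defined and have at most $2^{nR-s}$ words. If none qualifies, use a single word. Then $|\mathcal U_{n,R}|\le2^{nR}$, and the codebook of each triple is included for all large $n$. The construction involves neither the source nor the clock.

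For each triple with $M\ge M_0$,

$$d_n(S(\mathbf t),\mathcal U_{n,R})\le\mathbb D_{L,M}(\hat Q,R-2\delta)+o(1),$$

where the $o(1)$ term is deterministic. By Lemma A.2 and F2, the right side converges in $L^1$ to $\mathbb D_{L,M}(\mu_L,R-2\delta)$.

The infimum of these countably many limits is $\Delta(R)$, by F1. Minima over finite subfamilies approach this infimum in $L^1$. Hence

$$\mathbb E\big(d_n(S(\mathbf t),\mathcal U_{n,R})-\Delta(R)\big)^+\to0.$$

Together with Lemma A.4, this proves parts 1 and 3 for simple sources.

### A.4. General Sources

Let $S$ satisfy A1–A2, and fix $\eta>0$. Choose $\nu$-null cut points that include $\mathcal J$ modulo 1 and have a sufficiently fine mesh. This is possible because the clock is admissible and $\nu$ has at most countably many atoms.

On each cell, let $S^\eta$ be the point of $\mathcal A_{M_0}$ nearest to the value of $S$ at the midpoint of the cell, with ties broken by index. By A2 and dominated convergence, a fine mesh and a large $M_0$ give

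$$\|\rho(S(t),S^\eta(t))\|_r\le\eta\quad\text{except at cut points}.\tag{8}$$

At the cut points this norm is bounded, and only $o(n)$ sampling times fall on them. Thus $S^\eta$ is simple, it depends on the clock only through $\nu$, and

$$\limsup_k\big(\mathbb E\,d_n(S(\mathbf t),S^\eta(\mathbf t))\big)^{1/r}\le\eta.\tag{9}$$

*Parts 1 and 3.* Let $\Delta^\eta$ be the limit obtained above for $S^\eta$. By (1) and (9), the sequence $d_n(S(\mathbf t),\mathcal U_{n,R})^{1/r}$ is asymptotically within $\eta$ of $\Delta^\eta(R)^{1/r}$ in $L^r$. As $\eta$ is arbitrary, it is Cauchy in $L^r$. Denote its limit by $\Delta(R)^{1/r}$. Then part 1 holds, and

$$\big\|\Delta(R)^{1/r}-\Delta^\eta(R)^{1/r}\big\|_r\le\eta\qquad\text{for every }R>0.$$

In particular, $\Delta(R)$ depends on the clock only through $T$ and $c|_\Lambda$.

Applying (1) and (9) to arbitrary codebooks gives $D(\mathbf t,R)\to\mathbb E\Delta(R)$. Convexity and monotonicity pass to the limit $\eta\to0$. Also, $\mathbb E\Delta(R)\le\eta^r$ for $R\ge\log M_0$. This proves part 3.

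*Part 2.* For any $\delta>0$, the codebook $C_k\cup\mathcal U_{n,R}$ eventually has rate at most $R+\delta$. Its distortion is the smaller of the two distortions. By parts 1 and 3,

$$\liminf_k\mathbb E\min\{d_n(S(\mathbf t),C_k),\Delta(R)\}\ge\mathbb E\Delta(R+\delta).$$

Let $\delta\to0$, and use $(x-y)^+=x-\min\{x,y\}$.

*Part 4.* First let the source be simple. By Lemma A.1, $\mu_L$ is the law of $V=V(\Theta)$. A test channel that ignores $\Theta$ has $I(V;Y\mid\Theta)\le I(V;Y)$. Conversely, the conditional law of $V$ given $\Theta$ takes at most $KL$ values. So for any $Y$,

$$I(V;Y)\le I(V;\Theta)+I(V;Y\mid\Theta)\le\log(KL)+I(V;Y\mid\Theta).$$

Consequently,

$$\mathbb D_L\Big(\mu_L,R+\frac{\log(KL)}L\Big)\le\mathbb D^{\rm c}_L(T,R)\le\mathbb D_L(\mu_L,R).$$

Letting $L\to\infty$ and using the continuity of $\Delta$ proves (4) for simple sources.

For a general source, (8) and the conditional form of F2 show that replacing $S$ by $S^\eta$ changes $\mathbb D^{\rm c}_L(T,R)^{1/r}$ by at most $\eta$, uniformly in $L$. Letting $\eta\to0$ proves (4). ∎

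## Appendix B: Proof of Theorem 2

We first record how to pass from distortion-rate functions to their inverses.

**Lemma B.1.** Let $F_k$ be nonincreasing functions on $(0,\infty)$ that converge pointwise to a convex nonincreasing $F$ with $F(\infty)=0$. If $D_k\to D>0$, then

$$\inf\{R>0:F_k(R)\le D_k\}\to R^*:=\inf\{R>0:F(R)\le D\}.$$

*Proof.* The function $F$ is strictly decreasing wherever it is positive. Hence $F(R)<D$ for $R>R^*$, while $F(R)>D$ for $0<R<R^*$. For each such $R$, the same strict inequality eventually holds between $F_k(R)$ and $D_k$. Monotonicity of $F_k$ gives the claim. ∎

**Part (a).** Fix $R>0$. By the definition of $D_{T_k,\phi_k}$ as a limit superior, choose $n_k\ge k/|T_k-T|$ so that the pattern $t_i=\phi_k+iT_k$, $1\le i\le n_k$, satisfies

$$|D(\mathbf t,R)-D_{T_k,\phi_k}(R)|\le1/k.$$

These patterns satisfy (2). For each integer $l\ne0$ and all large $k$,

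$$\Big|\frac1{n_k}\sum_i\mathrm e(lt_i/T)\Big|\le\frac1{n_k|\sin(\pi l(T_k-T)/T)|}\le\frac{T}{2|l|\,n_k|T_k-T|}\to0.$$

They therefore form an unlocked clock with nominal interval $T$, which also proves that such clocks exist. Theorem 1 gives

$$D_{T_k,\phi_k}(R)\to\bar D_T(R).\tag{10}$$

Lemma B.1 yields the asserted convergence of the RDFs.

For continuity, let $T_k\to T$ be arbitrary. Applying (10) at $T_k$, choose $T_k'\ne T$ with

$$|T_k'-T_k|\le1/k,\qquad |D_{T_k',0}(R)-\bar D_{T_k}(R)|\le1/k.$$

Applying (10) at $T$ now gives $\bar D_{T_k}(R)\to\bar D_T(R)$. Joint continuity of $\bar R$ follows from Lemma B.1.

**Part (b).** Uniform sampling at a nonresonant $T$ is an unlocked clock. Hence $D_{T,\phi}=\bar D_T$ for every $\phi$. Combining this with part (a) proves (5), whether or not some of the $T_k$ equal $T$.

**Part (c).** Since $T$ is irrational, every clock is admissible. Given $\phi$ and $\phi'$, choose integers $N_k$ with $(\phi+N_k)/T\to\phi'/T$ modulo 1. The clock $(\phi+N_k+iT)_{i\le k}$ has the same sample laws as uniform sampling with offset $\phi$. It has the same function $c$ as uniform sampling with offset $\phi'$. Theorem 1 gives $D_{T,\phi}=D_{T,\phi'}$.

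For the inequality, choose an integer $N_k>kT$. Since $N_k/T$ is irrational, there is $m_k$ such that

$$\Big|\frac1{m_k}\sum_{b=0}^{m_k-1}\mathrm e(lbN_k/T)\Big|\le\frac1k\qquad\text{for }0<|l|\le k.$$

The times $bN_k+iT$, for $0\le b<m_k$ and $1\le i\le k$, form an unlocked clock. Indeed, at most a fraction $1/k$ of their gaps differ from $T$, and $c(l/T)=0$ for $l\ne0$.

Each of the $m_k$ stretches has the law of $(S(iT))_{i\le k}$. A product codebook therefore gives $D(\mathbf t,R)\le D((iT)_{i\le k},R)$. Taking limits, $\bar D_T(R)\le D_{T,0}(R)$, and so $\bar R_T(D)\le R_{T,\phi}(D)$.

**Part (d).** Put $\kappa=fT$, and consider the patterns

$$t_i=\phi+iT+\frac1f\Big(\frac in-\frac12\Big),\qquad1\le i\le n.$$

They form a clock with

$$c(l/T)=\mathrm e(l\phi/T)\int_{-1/2}^{1/2}\mathrm e(lu/\kappa)\,du.$$

This vanishes when $l$ is a nonzero multiple of $\kappa$, so the clock is unlocked. Each $t_i$ is within $1/(2f)$ of $\phi+iT$. By (1) and Minkowski's inequality,

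$$\big|D(\mathbf t,R)^{1/r}-D((\phi+iT)_{i\le n},R)^{1/r}\big|\le\omega(1/(2f)).$$

Letting $n\to\infty$ proves (6). Finally, if $\Lambda=\mathbb Z$ and $T=p/q$ in lowest terms, then $\kappa=p$ and $f=q$. ∎

## Appendix C: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The source is ergodic, so (4) applies and gives the upper bound.

For the lower bound, take $N=m(L+g)$ and a test channel for $N$ samples with $I(V;Y\mid\Theta)\le NR$. Divide $V$ into $m$ blocks $V_j$ of length $L$, each followed by $g$ omitted samples. Let $Y_j$ be the corresponding blocks of $Y$.

Given $\Theta$, the $V_j$ are independent. Hence the numbers $R_j=I(V_j;Y_j\mid\Theta)/L$ satisfy $\sum_jLR_j\le NR$. The starting phase of each block is a rotation of $\Theta$. By F1,

$$\mathbb E\,d_N(V,Y)\ge\frac LN\sum_j\mathbb D^{\rm c}_L(T,R_j)\ge\frac L{L+g}\,\mathbb D^{\rm c}_L\Big(T,\frac{L+g}LR\Big).$$

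Take the infimum over test channels and let $m\to\infty$. ∎

**Proof of Proposition 2.** Subtracting the mean merely translates the codebooks, so assume that it is zero. Let $\mathcal H$ be the closed real span of the $S(t)$ in $L^2$. Let $\mathcal H_d$ be the closed span of its finite-dimensional $U$-invariant subspaces.

Write $S=S_d+S_c$ by orthogonal projection onto $\mathcal H_d$ and its complement $\mathcal H_c$. The projections commute with $U$, so both components are Gaussian processes satisfying A1–A2.

The process $S_c$ is weakly mixing, by the classical argument for Gaussian systems [13]. Namely, $U$ has continuous spectrum on $\mathcal H_c$. By Wiener's lemma, the covariances between any finite set of samples and its translates tend to zero along a set of integer translations of density one. By Gaussianity, the samples are asymptotically independent of those translates. Thus the eigenfrequencies of $S_c$ are the integers, and (5) holds for $S_c$ at every irrational $T$.

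It remains to show that $S_d$ costs no rate. By A2, the set $\{S_d(t):0\le t<1\}$ is totally bounded in $L^2$. For $\eta>0$, some finite-dimensional invariant subspace is therefore within $\eta$ of this set. By invariance, it is within $\eta$ of every $S_d(t)$.

Expand the projection of $S_d(t)$ in an orthonormal basis of this subspace. The coefficient vectors are deterministic and bounded in $t$. Quantizing the finitely many basis variables gives a random waveform with finitely many possible realizations, which is within $2\eta$ of $S_d(t)$ in $L^2$ for every $t$.

Adding all these realizations to each codeword, or subtracting them, converts codes for $S_c$ into codes for $S$ and conversely. The rate increases by $O(1/n)$ and the root mean squared error by at most $2\eta$. Since $\eta$ is arbitrary, $S$ and $S_c$ have the same RDF at every interval and offset. By Theorem 2(a) they also have the same $\bar R$, so (5) holds for $S$. ∎
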